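\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dx}{\overline{d}_x}
\newcommand{\da}{\overline{d}_a}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Contextual Bandits with Relevance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many online decision problems, the data and the actions have many coordinates, of which only a few affect the reward. Tur\u{g}ay, Bulucu and Tekin designed the contextual bandit algorithm CMAB-RL for this situation. They proved that its regret is $\tilde{O}(T^{1-1/(2+2\dx+\da)})$ with probability at least $1-1/T$, where $\dx$ and $\da$ bound the numbers of relevant context and arm dimensions. We give a short proof of their theorem, for the same algorithm and under the same assumptions, with smaller constants. Markov's inequality replaces self-normalized concentration, one comparison of sample means bounds the error of relevance learning, and the pigeonhole principle sums the losses. No result from the bandit literature is invoked.
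\end{abstract}

\begin{IEEEkeywords}
Contextual bandits, relevance learning, sparsity, regret analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{system} that recommends drug doses or news articles sees many measurements before each decision and has many ways to act. Often the outcome depends on only a few of these variables, but the system does not know which ones. A contextual multi-armed bandit (CMAB) models the task: in each round the learner sees a $d_x$-dimensional context, plays a $d_a$-dimensional arm and receives a noisy reward. If the expected reward is only known to be Lipschitz, the worst-case regret over $T$ rounds is of order about $T^{1-1/(2+d_x+d_a)}$ \cite{lu,slivkins}, which is nearly linear when the dimensions are large.

Tur\u{g}ay, Bulucu and Tekin \cite{tbt} showed how to profit from sparsity. Suppose that at most $\da$ arm dimensions matter, and that each arm responds to at most $\dx$ context dimensions, which may differ between arms. Their main theorem says that the algorithm CMAB with Relevance Learning (CMAB-RL) then has regret $\tilde{O}(T^{1-1/(2+2\dx+\da)})$ on every sequence of contexts.

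We reprove this theorem in its explicit, high-probability form. Like the original, our proof follows the usual outline for an optimistic algorithm, but most of the constructions used in \cite{tbt} turn out to be unnecessary. There are three reasons.

First, the confidence radius of CMAB-RL is large enough to pay for a union bound over both the round and the value of a counter. Once these two numbers are fixed, Markov's inequality is enough. We need no self-normalized inequality, stopping time, re-indexing of rounds or auxiliary reward sequence.

Second, if a tuple of dimensions passes the relevance test, then \emph{each} sample mean attached to it is accurate. There is thus no need to analyze the estimator of the true tuple and compare it with the one the algorithm selects. This also lowers the estimation error from five confidence radii to three.

Third, the loss in a round is controlled by a single counter, and no counter passes through the same value twice. This one fact bounds both the number of rounds without data and the total loss in the other rounds.

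Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:regret} contains the theorem and its complete proof, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We discuss bandit results first and methods for detecting relevance second.

\subsection{Related Work in CMAB}

Lipschitz CMAB problems are treated by uniform discretization in \cite{lu} and by adaptive discretization in \cite{slivkins}. The closest work to ours is \cite{tbt}, to which the model, the algorithm and the theorem are due. We know of no other proof of that theorem. Table~\ref{tab:compare} compares the two arguments.

Our tools are standard. The exponential moment computation is the one behind the Azuma--Hoeffding inequality \cite{azuma}. The union bound over the values of a counter and the optimism argument follow the analysis of UCB1 \cite{auer}. Sorting confidence widths before summing them is a device used in \cite{russo}.

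\begin{table}[t]
\caption{The steps of the two proofs.}
\label{tab:compare}
\centering
\begin{tabular}{p{2.2cm}p{7.2cm}p{5.6cm}}
\toprule
Step & Proof in \cite{tbt} & This proof\\
\midrule
Sample means & Local clocks, best and worst reward sequences, and the self-normalized inequality of \cite{abbasi} & Markov's inequality at a fixed round\\[3pt]
Relevance & Bound for the pooled mean of a true tuple, then a comparison of two pooled means & One comparison of two sample means\\[3pt]
Summation & Partition of the rounds by arm, tuple and cell, a bound on each part, and Cauchy--Schwarz & Pigeonhole principle for one sequence of integers\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work in Relevance Learning and Dimension Reduction}

Testing a tuple of dimensions through the sample means of its supersets of twice the size goes back to RELEAF \cite{releaf}, which has finitely many arms. The observation that one such superset contains both the selected and the true dimensions appears in the proof of \cite[Lemma~3]{tbt}. We keep this idea and apply it more directly. It resembles the comparison of estimators through an auxiliary estimator in adaptive nonparametric statistics \cite{gl}.

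Later work on sparsity concerns other models and algorithms. In \cite{li}, variable selection yields the optimal exponent when the contexts are i.i.d., the relevant context dimensions are common to all arms, and the corresponding partial derivatives satisfy a lower bound. In \cite{flynn}, the reward is a sparse linear combination of features from an infinite family, and the arm set is finite. Neither result contains the theorem considered here.

\section{Problem Formulation}\label{sec:problem}

The context set is $\mathcal{X}=[0,1]^{d_x}$ and the arm set is $\mathcal{A}=[0,1]^{d_a}$. In round $t=1,\dots,T$, the learner sees $x(t)\in\mathcal{X}$, plays $a(t)\in\mathcal{A}$ and receives $r(t)=\mu_{a(t)}(x(t))+\kappa(t)$. The function $\mu$ is unknown. The noise satisfies
\begin{equation}\label{eq:noise}
\mathrm{E}\big[e^{\lambda\kappa(t)}\,\big|\,a_{1:t},x_{1:t},\kappa_{1:t-1}\big]\le e^{\lambda^2/2}
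\qquad\text{for all }\lambda\in\mathbb{R},
\end{equation}
where $a_{1:t}=(a(1),\dots,a(t))$, and likewise for $x$ and $\kappa$.

A \emph{$k$-tuple} is a set of $k$ dimensions, and $x_v$ is the restriction of a vector $x$ to a tuple $v$. The learner knows $L>0$ and integers $\da\le d_a$ and $1\le\dx\le d_x/2$ for which the following holds.

\begin{assumption}\label{as:lip}
There is a set $c$ of at most $\da$ arm dimensions and, for each $a\in\mathcal{A}$, a set $c_a$ of at most $\dx$ context dimensions such that, in the Euclidean norm,
\[
|\mu_a(x)-\mu_{a'}(x')|\le L\big(\|x_{c_a}-x'_{c_a}\|+\|a_c-a'_c\|\big)
\qquad\text{for all }a,a'\in\mathcal{A},\ x,x'\in\mathcal{X}.
\]
\end{assumption}

The sets $c$ and $c_a$ are hidden from the learner. Since $\mu$ is continuous, each context $x$ has an optimal arm $a^*(x)$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\big[\mu_{a^*(x(t))}(x(t))-\mu_{a(t)}(x(t))\big].
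\]

\section{The Learning Algorithm}\label{sec:algorithm}

This section restates CMAB-RL \cite{tbt}. Given an integer $m\ge1$, cut $[0,1]$ into $m$ intervals of equal length. For each $k$-tuple, this cuts the cube of the corresponding coordinates into $m^k$ \emph{cells}.

The algorithm plays from a finite set $\Y\subset\mathcal{A}$. For each $\da$-tuple of arm dimensions and each of its cells, $\Y$ contains the center of the cell, with the other coordinates set to $1/2$. Thus $|\Y|\le\binom{d_a}{\da}m^{\da}$.

Let $\W$ be the family of $2\dx$-tuples of context dimensions, and let $\W(v)=\{w\in\W:w\supseteq v\}$. A \emph{record} is a triple $(y,w,p)$, where $y\in\Y$, $w\in\W$ and $p$ is a cell of $w$. It stores the number of past rounds $s$ with $a(s)=y$ and $x_w(s)\in p$, and the mean reward of those rounds. Both start at zero. The number of records is
\[
M=|\Y|\binom{d_x}{2\dx}m^{2\dx}.
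\]
Write $N_{y,w}(t)$ and $\hat\mu_{y,w}(t)$ for the counter and the mean, at the start of round $t$, of the record $(y,w,p)$ with $x_w(t)\in p$. With
\[
Q=|\Y|\binom{d_x-1}{2\dx-1}m^{2\dx},\qquad
\beta=2+4\log\big(2QT^{3/2}\big),\qquad
\epsilon=\frac{L\sqrt{\dx}}{m},
\]
the uncertainty terms are
\[
u_{y,w}(t)=\sqrt{\beta/N_{y,w}(t)},\qquad u_y(t)=\max_{w\in\W}u_{y,w}(t).
\]
A $\dx$-tuple $v$ of context dimensions \emph{passes the test} for arm $y$ in round $t$ if
\begin{equation}\label{eq:test}
|\hat\mu_{y,w}(t)-\hat\mu_{y,w'}(t)|\le2\epsilon+u_{y,w}(t)+u_{y,w'}(t)
\qquad\text{for all }w,w'\in\W(v).
\end{equation}
Algorithm~\ref{alg} describes one round. As usual, a zero counter gives infinite uncertainty, and an arm with $u_y(t)=\infty$ has $\UCB_y(t)=\infty$. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Round $t$ of CMAB-RL \cite{tbt}}\label{alg}
\begin{algorithmic}[1]
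\STATE Observe $x(t)$.
\FOR{$y\in\Y$}
\STATE Among the tuples $v$ that pass \eqref{eq:test}, let $\hat c_y(t)$ minimize $\max_{w,w'\in\W(v)}|\hat\mu_{y,w}(t)-\hat\mu_{y,w'}(t)|$. If none passes, let $\hat c_y(t)$ be a random $\dx$-tuple.
\STATE Let $\hat\mu_y(t)$ be the average of $\hat\mu_{y,w}(t)$ over $w\in\W(\hat c_y(t))$, with weights proportional to $N_{y,w}(t)$.
\STATE Set $\UCB_y(t)=\hat\mu_y(t)+5u_y(t)$.
\ENDFOR
\STATE Play an arm $a(t)\in\Y$ that maximizes $\UCB_y(t)$.
\STATE Enter $r(t)$ in every record $(a(t),w,p)$ with $x_w(t)\in p$.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

\subsection{The Main Result}

Put
\[
D=2+2\dx+\da,\qquad
K=\binom{d_x}{2\dx}\binom{d_a}{\da},\qquad
C_{\max}=\max_{y,y'\in\Y,\;x\in\mathcal{X}}\big(\mu_{y'}(x)-\mu_y(x)\big).
\]

\begin{theorem}\label{thm}
Fix any sequence of contexts $x_{1:T}$ and run CMAB-RL with $m=\lceil T^{1/D}\rceil$. With probability at least $1-1/T$,
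\begin{equation}\label{eq:main}
\Reg(T)\le C_{\max}K\,m^{D-2}
+\Big(L\Big(6\sqrt{\dx}+\tfrac12\sqrt{\da}\Big)+16\sqrt{K\beta}\Big)m^{D-1}.
\end{equation}
\end{theorem}

The bound in \cite{tbt} is written in terms of $\tilde T=(T^{1/D}+1)^D$ and $B_{m,T}=10\sqrt\beta$. Since $m\le\tilde T^{1/D}$, inequality \eqref{eq:main} implies
\[
\Reg(T)\le C_{\max}K\,\tilde T^{\frac{D-2}{D}}
+\Big(L\Big(10\sqrt{\dx}+\sqrt{\da}\Big)+2\sqrt K\,B_{m,T}\Big)\tilde T^{\frac{D-1}{D}},
\]
which is exactly \cite[Theorem~1]{tbt}. In particular, the regret is $\tilde{O}(T^{1-1/D})$.

The proof has three steps. Lemma~\ref{lem:conc} shows that a sample mean is accurate if its tuple contains the true dimensions. Lemma~\ref{lem:acc} transfers this accuracy to the estimate that the algorithm uses. We then bound the loss of each round and add up. Only the first step involves probability.

\subsection{Proof of Theorem~\ref{thm}}

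For each $y\in\Y$, fix a $\dx$-tuple $v_y\supseteq c_y$.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$,
\begin{equation}\label{eq:good}
|\hat\mu_{y,w}(t)-\mu_y(x(t))|\le\epsilon+u_{y,w}(t)
\qquad\text{for all }t\le T,\ y\in\Y,\ w\in\W(v_y).
\end{equation}
\end{lemma}

\begin{proof}
There are at most $Q$ records $(y,w,p)$ with $w\in\W(v_y)$, because for each $y$ all these tuples $w$ contain a fixed element of $v_y$. Fix one such record. Let $I_s$ be the indicator that $a(s)=y$ and $x_w(s)\in p$, and put $N_t=\sum_{s<t}I_s$ and $S_t=\sum_{s<t}I_s\kappa(s)$. Since $I_s$ is determined by $a(s)$ and $x(s)$, applying \eqref{eq:noise} in rounds $t-1,\dots,1$ gives
\[
\mathrm{E}\exp\big(\lambda S_t-\lambda^2N_t/2\big)\le1\qquad\text{for all }\lambda\in\mathbb{R}.
\]
Fix $t,n\in\{1,\dots,T\}$ and take $\lambda=\pm\sqrt{\beta/n}$. If $N_t=n$ and $\pm S_t>\sqrt{\beta n}$, then the exponent exceeds $\beta/2$. By Markov's inequality,
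\[
\Pr\big(N_t=n,\ |S_t|>\sqrt{\beta n}\big)\le2e^{-\beta/2}=\frac{1}{2eQ^2T^3}.
\]
There are at most $QT^2$ choices of the record, $t$ and $n$. So with probability at least $1-1/T$, all these records satisfy $|S_t|\le\sqrt{\beta N_t}$ for all $t\le T$.

Now take $t,y,w$ as in \eqref{eq:good} and the record with $x_w(t)\in p$. If $N_t=0$, there is nothing to prove. Otherwise, $\hat\mu_{y,w}(t)$ equals $S_t/N_t$ plus an average of values $\mu_y(x(s))$ with $x_w(s)\in p$. We have $|S_t|/N_t\le u_{y,w}(t)$. Each of the averaged values is within $\epsilon$ of $\mu_y(x(t))$ by Assumption~\ref{as:lip}, because $x(s)$ and $x(t)$ differ by at most $1/m$ in each dimension of $c_y\subseteq w$.
\end{proof}

From now on, assume that \eqref{eq:good} holds.

\begin{lemma}\label{lem:acc}
For all $t\le T$ and $y\in\Y$ with $u_y(t)<\infty$,
\[
|\hat\mu_y(t)-\mu_y(x(t))|\le3\epsilon+3u_y(t).
\]
\end{lemma}

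\begin{proof}
We omit the arguments $t$ and $x(t)$. By \eqref{eq:good}, the tuple $v_y$ passes the test, so the algorithm selects a tuple $\hat c_y$ that passes it too. As $|v_y\cup\hat c_y|\le2\dx$, some $g\in\W$ contains both tuples. For every $w\in\W(\hat c_y)$, \eqref{eq:test} and \eqref{eq:good} give
\[
|\hat\mu_{y,w}-\mu_y|\le|\hat\mu_{y,w}-\hat\mu_{y,g}|+|\hat\mu_{y,g}-\mu_y|
\le(2\epsilon+2u_y)+(\epsilon+u_y).
\]
The same bound holds for $\hat\mu_y$, which is a weighted average of these $\hat\mu_{y,w}$.
\end{proof}

\emph{The loss of one round.}
Fix $t$, and let $y=a(t)$ and $n_t=\min_{w\in\W}N_{y,w}(t)$. Put $\delta=L\sqrt{\da}/(2m)$. Some $\da$-tuple contains $c$, so some $z\in\Y$ is within $1/(2m)$ of $a^*(x(t))$ in each dimension of $c$. By Assumption~\ref{as:lip}, the regret of round $t$ is at most $\delta+\mu_z(x(t))-\mu_y(x(t))$.

If $n_t=0$, this is at most $\delta+C_{\max}$. If $n_t\ge1$, then the largest index is finite, and hence every index is finite. Lemma~\ref{lem:acc} then applies to both $z$ and $y$, and gives
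\[
\mu_z(x(t))\le\UCB_z(t)+3\epsilon\le\UCB_y(t)+3\epsilon\le\mu_y(x(t))+6\epsilon+8u_y(t).
\]
In this case the regret of round $t$ is at most $\delta+6\epsilon+8\sqrt{\beta/n_t}$.

\emph{The sum over rounds.}
In round $t$, the counter of some record moves from $n_t$ to $n_t+1$. No counter makes the same move twice, so each integer occurs at most $M$ times among $n_1,\dots,n_T$. Hence at most $M$ of these terms are zero, and the $j$th smallest positive term is at least $j/M$. It follows that
\begin{align*}
\Reg(T)&\le C_{\max}M+(\delta+6\epsilon)T+8\sum_{j=1}^T\sqrt{\beta M/j}\\
&\le C_{\max}M+L\Big(6\sqrt{\dx}+\tfrac12\sqrt{\da}\Big)\frac Tm+16\sqrt{\beta MT}.
\end{align*}
Substituting $M\le Km^{D-2}$ and $T\le m^D$ gives \eqref{eq:main}. \hfill$\blacksquare$

\begin{remark}
The proof never uses that the contexts are fixed in advance. They may be chosen in response to past arms and rewards, provided that \eqref{eq:noise} holds. The proof also allows $\hat c_y(t)$ to be any tuple that passes the test, and $\hat\mu_y(t)$ to be any weighted average of its sample means.
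\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the regret bound of Tur\u{g}ay, Bulucu and Tekin for CMAB-RL, with smaller constants, from Markov's inequality, the triangle inequality and the pigeonhole principle. The exponent is unchanged, and the proof shows where its term $2\dx$ comes from: in Lemma~\ref{lem:acc}, a single record must cover both the true and the selected dimensions. The question raised in \cite{tbt}, whether some algorithm can replace $2\dx$ by $\dx$ when the relevant context dimensions depend on the arm, is not addressed here.

\end{document}
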